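# Multi-Agent Path Finding on Strongly Connected Digraphs with at Least Two Holes: nearly tight bounds on approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every feasible instance of Multi-Agent Path Finding (MAPF) on a strongly connected digraph with at least two holes can be solved in polynomial time, but known algorithms may return plans far longer than the shortest one. We determine, up to lower-order factors, how close to the optimum a polynomial-time algorithm can be guaranteed to come. For $n$ vertices and $k\le n-2$ agents, we give an algorithm whose number of moves is within a factor $O(nk)$ of the minimum. For every $\varepsilon>0$, the factor $kn^{1-\varepsilon}$ is unattainable unless P = NP, and $nk/(\log n)^{1+\varepsilon}$ is unattainable under the Exponential Time Hypothesis, even on strongly biconnected digraphs of bounded degree. The same bounds hold for the sum of costs, when agents move in parallel and fully occupied cycles may not rotate. For instances with exactly two holes, we prove that the smaller factor $n^{1-\varepsilon}$ is NP-hard to attain.

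## I. INTRODUCTION

In MAPF, labeled agents must travel along the arcs of a digraph to their targets without ever sharing a vertex. Strongly connected digraphs model warehouse layouts with one-way lanes. In such a layout every wrong move can be undone, but undoing it may force the whole fleet to drive around a long loop.

Ardizzoni, Saccani, Consolini and Locatelli [1] gave a polynomial-time algorithm, diSC, for strongly connected digraphs with at least two holes (unoccupied vertices). They remarked that its plans are often much longer than the optimal ones, and proposed shortening them, for instance by local search. We ask what guarantee can be reached in this way, or by any other polynomial-time method.

**Literature review.** On undirected graphs, feasible instances need $\Theta(n^3)$ moves in the worst case [2], and the cubic cases are characterized in [3]. Feasibility on trees is treated in [4], and [5] reduces general graphs to trees through their biconnected components. Minimizing the number of moves is NP-hard even on trees [6].

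On digraphs, feasibility is NP-hard already in the acyclic case [7]. On strongly connected digraphs, moves are reversible [8], [1], [9] and feasibility is easy to decide. With at least two holes, diBOX [10] solves strongly biconnected instances with $O(n^3)$ moves. The journal version [11] of [1] bounds the plans of diSC by $O(kn^2c)$, where $c$ is the maximum corridor length. These bounds do not depend on the optimum. Read as approximation ratios, they are at least cubic when $k=\Theta(n)$.

Optimal MAPF is NP-hard on restricted classes of digraphs [12]. Inapproximability results are known for the makespan [13], [14], and for the number of agents that reach their targets [14]. We are not aware of earlier nearly matching bounds on the approximation ratio for strongly connected digraphs.

**Statement of contribution.** We prove three results. Each holds for the number of moves and for the sum of costs defined in Section II.

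1. On strongly connected digraphs with at least two holes, ratio $O(nk)$ is attainable in polynomial time (Theorem IV.4).
2. For every fixed $\alpha\in(0,1]$ and $k=\lceil n^\alpha/2\rceil$, this ratio cannot be improved by a factor $n^\varepsilon$ unless P = NP. Under the Exponential Time Hypothesis (ETH), it cannot be improved by a factor $(\log n)^{1+\varepsilon}$ (Theorem V.2).
3. With exactly two holes, ratio $n^{1-\varepsilon}$ is unattainable unless P = NP (Theorem V.3). We do not match this last bound.

Simulating an optimal undirected plan move by move would give ratio $O(nk)$, but such a plan is NP-hard to find. Our main tool is the Exchange Lemma, which charges each exchange of two agents to the distance that a single agent travels in the unknown optimal plan.

The reduction to a permutation problem, the use of biconnected components, and the device of undoing preparatory moves after a local swap come from [2], [4], [5] and [1]. The lower bounds use a linear-size variant of Nebel's reduction [7].

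## II. PROBLEM DEFINITION

Let $D=(V,E)$ be a digraph with $n$ vertices, without loops or parallel arcs. Two antiparallel arcs form a directed cycle of length two. We write $G$ for the underlying simple undirected graph. Digraph $D$ is *strongly biconnected* if it is strongly connected and $G$ is biconnected.

A *configuration* $\mathcal A$ places $k$ labeled pebbles on distinct vertices. The remaining vertices are *holes*. As in [1], $\mathcal A[u,v]$ is obtained from $\mathcal A$ by exchanging the contents of $u$ and $v$.

A *move* takes a pebble along an arc to a hole. A *plan* is a sequence of moves, and its *length* is their number. A *plan on $G$* may use every edge in both directions.

**Definition II.1 (MAPF problem).** Given $D$ and configurations $\mathcal A^s,\mathcal A^t$, find a plan that transforms $\mathcal A^s$ into $\mathcal A^t$.

A *round* is a sequence of moves in which no pebble moves twice. It represents one step of parallel motion, in which a pebble may follow another one, but a fully occupied cycle may not rotate. When a plan is divided into rounds, the cost of a pebble is the index of the last round in which it moves, or zero if it never moves. The *sum of costs* adds these values over all pebbles. Hence

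$$\text{length}\ \le\ \text{sum of costs}\ \le\ k\cdot(\text{number of rounds}).\tag{1}$$

An algorithm has *ratio* $\rho$ for one of the two objectives if, on every feasible instance, it returns a solution whose value is at most $\rho$ times the minimum.

## III. STRONGLY CONNECTED DIGRAPHS

In this section and the next, $D$ is strongly connected.

A *block* of $G$ is a bridge or a maximal biconnected subgraph with at least three vertices. Every arc lies on a directed cycle, and every directed cycle lies in one block. Therefore every connected union of blocks induces a strongly connected digraph.

For a vertex $w$ of a block $B$, the *branch of $B$ at $w$* is the component of $w$ after the edges of $B$ are deleted from $G$. It meets $B$ only in $w$ and induces a strongly connected digraph.

**Definition III.1.** The distance $\delta(\mathcal A,\mathcal B)$ is the least $t$ such that each of the two configurations can be reached from the other in at most $t$ rounds on $D$.

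All our bounds on $\delta$ are constructive: the proofs produce the plans in both directions in polynomial time.

**Observation III.2.** Distance $\delta$ satisfies the triangle inequality. It does not change if the pebbles are renamed in both configurations, and it does not increase if a pebble is deleted from both. In particular, if $\mathcal A^{pq}$ denotes $\mathcal A$ with pebbles $p$ and $q$ exchanged, then

$$\delta(\mathcal A,\mathcal A^{pq})\le 2\,\delta(\mathcal A,\mathcal B)+\delta(\mathcal B,\mathcal B^{pq}).\tag{2}$$

The next lemma and its corollary restate the reversibility argument of [8], [9] in terms of rounds.

**Lemma III.3 (Rotation Lemma).** *Let $\mathcal A$ and $\mathcal B$ agree outside a directed cycle $C$, leave a hole on $C$, and have the pebbles of $C$ in the same cyclic order. Then $\delta(\mathcal A,\mathcal B)\le2|C|$. If $\mathcal B$ arises by advancing each pebble at most $t$ positions along $C$ without overtaking, then $t$ rounds lead from $\mathcal A$ to $\mathcal B$.*

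*Proof.* We start with the second statement. A pebble that still has to advance can be blocked only by another pebble that still has to advance. Since $C$ has a hole, all such pebbles can advance by one position in a single round.

For the first statement, number the vertices along $C$ modulo $|C|$. Represent the initial positions by integers $a_1<\dots<a_j<a_1+|C|$, and the final ones by $b_1<\dots<b_j<b_1+|C|$. Any two of the differences $b_i-a_i$ differ by less than $|C|$. After adding a common multiple of $|C|$ to the $b_i$, they all lie in $[0,2|C|)$. The opposite direction is symmetric. ∎

We call any such rearrangement a *rotation* of $C$.

**Corollary III.4.** *Two configurations that differ by one move on $G$ have distance at most $2n$.*

*Proof.* The edge lies on a directed cycle, and the move preserves the cyclic order on it. ∎

**Lemma III.5 (Fetch Lemma).** *Let $D'$ be a strongly connected sub-digraph containing a hole and a vertex $w$. There is a configuration at distance at most $4n$, unchanged outside $D'$, in which $w$ is empty and its former occupant, if any, is on a neighbor of $w$ in $D'$.*

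*Proof.* Assume that $w$ is occupied. Choose a directed cycle of $D'$ through each arc of $D'$. Take a shortest sequence $C_1,\dots,C_t$ of these cycles such that $C_1$ contains a hole, $C_t$ contains $w$, and consecutive cycles intersect. Each vertex lies on at most two of them, and $w$ lies only on $C_t$.

For $i=1,\dots,t-1$, rotate $C_i$ so that a vertex shared with $C_{i+1}$ is empty. Then rotate $C_t$ so that its pebbles occupy consecutive vertices, starting with the former occupant of $w$ on the successor of $w$. The total distance is at most $2\sum_i|C_i|\le4n$. ∎

The next lemma adds a bound on the total length to the cycle sequences used in [1]. A *chain* is a sequence of directed cycles in which consecutive cycles share an arc.

**Lemma III.6 (Chain Lemma).** *Let $B$ be a block with at least three vertices. One can find in polynomial time a family $\mathcal F$ of directed cycles of $B$ that covers its vertices and has the following property. Any two members are joined by a chain in $\mathcal F$, and a chain with the fewest members between them has total length at most $4|B|$.*

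*Proof.* We build an open ear decomposition [8] without trivial ears. Start from any directed cycle of $B$, and let $H$ be the set of vertices covered so far. While $H\ne B$, add an *ear*: a directed path with distinct ends in $H$, at least one inner vertex, and all inner vertices outside $H$.

An ear always exists. Otherwise, for each $v\notin H$, all paths of $B$ from $H$ to $v$ would leave $H$ for the last time at one vertex $\varphi(v)$, and all paths from $v$ to $H$ would first enter $H$ at that same vertex. Adjacent vertices outside $H$ would have the same value of $\varphi$. Thus $\varphi(v)$ would separate $v$ from the rest of $H$, although $B$ is biconnected.

Close each ear to a directed cycle, using a path in the strongly connected digraph built before it. Let $\mathcal F$ consist of these cycles and the initial one. Each new cycle shares an arc with an earlier one, so any two members are joined by a chain.

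An ear with $t\ge1$ inner vertices has $t+1\le2t$ arcs, so $\mathcal F$ uses at most $2|B|$ distinct arcs. In a chain with the fewest members, non-consecutive cycles share no arc. Each arc is therefore counted at most twice. ∎

## IV. PATH PLANNER WITH RATIO O(nk)

In the three lemmas of this section, $G$ is not a cycle and there are at least two holes. The first one moves a pebble inside a block and restores all the others. It needs $O(n)$ rounds, hence $O(nk)$ moves. The analysis in [1] uses the $O(n^3)$ bound of diBOX for this operation.

**Lemma IV.1 (Jump Lemma).** *Let $a$ and $b$ lie in the same block $B$. If, in $\mathcal A$, vertex $a$ holds a pebble $p$ and $b$ is empty, then $\delta(\mathcal A,\mathcal A[a,b])=O(n)$.*

*Proof.* If $B$ is a bridge, Corollary III.4 applies. Otherwise, we distinguish three cases.

*1) Vertices $a$, $b$ and a second hole lie on a directed cycle $C$ that misses some vertex of $D$.*

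Choose an edge $zc$ of $G$ with $z\in C$ and $c\notin C$, and proceed as follows.

- If $c$ holds a pebble $o$, rotate a hole to $z$ and move $o$ to $z$.
- Rotate $p$ to $z$ and move it to $c$.
- Rotate $C$ so that $z$ is empty and lies at the place of the cyclic order where $p$ is wanted. Move $p$ back to $z$.
- If $o$ exists, rotate it to $z$ and return it to $c$.

Cycle $C$ always keeps a hole, and a last rotation gives $\mathcal A[a,b]$. We have used Lemma III.3 and Corollary III.4 a constant number of times.

*2) Some directed cycle $C$ contains all vertices of $D$.*

By symmetry, it suffices to reach $\mathcal A[a,b]$ from $\mathcal A$. Fill all holes with dummy pebbles, except $b$ and one other hole.

Since $G$ is not a cycle, some arc joins two vertices that are not consecutive on $C$. Number the vertices $0,\dots,n-1$ along $C$ so that this arc is $(\gamma-1,0)$. Then $3\le\gamma\le n-1$, and the vertices $0,\dots,\gamma-1$ form a directed cycle $C'$. To obtain the required cyclic order, $p$ must fall behind $t$ other pebbles, for some $0\le t<n$.

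Rotate $C$ so that $p$ is on $\gamma-1$ and the holes are $0$ and $\gamma$. Moving $p$ to $0$ puts it behind $\gamma-2$ pebbles. The $j$-th pebble ahead of $p$ is now on $j$ or $j+2$. To return to the same positions of $p$ and of the holes, this pebble must advance to $\gamma+j$ or $\gamma+j+1$ (modulo $n$), and $p$ must advance to $\gamma-1$. By Lemma III.3, this takes at most $\gamma+1$ rounds.

Thus $p$ falls behind $\gamma-2$ pebbles in at most $\gamma+2\le5(\gamma-2)$ rounds. We repeat this until the remaining number $t'$ is smaller than $\gamma-2$, which takes $O(n)$ rounds in total.

Next, rotate $C$ so that $p$ is on $\gamma-1$, the $t'$ pebbles are immediately behind it, and both holes are immediately behind them. All these lie on $C'$, because $t'+3\le\gamma$. Case 1, applied to $C'$, moves $p$ to one of the holes. A rotation of $C$ completes the plan, and we delete the dummies.

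*3) General case.*

Place a dummy pebble $q$ on $b$, and call the result $\mathcal A^+$. It suffices to find $\mathcal B$ with $\delta(\mathcal A^+,\mathcal B)=O(n)$ in which $p$ and $q$ are adjacent in $G$, or lie together with a hole on a directed cycle. Indeed, let $\mathcal B_1$ and $\mathcal B_2$ be obtained by deleting $q$ from $\mathcal B$ and $\mathcal B^{pq}$. By Observation III.2, both $\delta(\mathcal A,\mathcal B_1)$ and $\delta(\mathcal A[a,b],\mathcal B_2)$ are $O(n)$. Moreover, $\delta(\mathcal B_1,\mathcal B_2)=O(n)$ by Corollary III.4 or by Cases 1 and 2.

Suppose first that $B$ contains a hole of $\mathcal A^+$. Take a chain in $\mathcal F$, with the fewest members, from a cycle containing a hole to a cycle containing $p$. Rotations pass a hole along it, until $p$ and a hole lie on the same member $C$.

Now take a chain with the fewest members from $C$ to a cycle containing the current position of $q$. Only its last member contains $q$. Rotate each earlier member so that $p$ and a hole occupy the two ends of an arc shared with the next member. This gives $\mathcal B$, at distance at most $16|B|$ by Lemma III.6.

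If $B$ contains no hole of $\mathcal A^+$, then the branch of $B$ at some vertex $z$ contains one. Apply the Fetch Lemma to $z$ in that branch. If $z$ held neither $p$ nor $q$, continue as above. Otherwise, one of the two is now on a neighbor of $z$ outside $B$, and $B$ contains the other one and a hole. Using two chains as above, bring the latter pebble and a hole to a cycle through $z$, and rotate the pebble to $z$. Then $p$ and $q$ are adjacent. ∎

Let $G^*$ be the graph on $V$ in which two vertices are adjacent when they lie in a common block. We call a move along an edge of $G^*$ a *jump*. A whole sequence of jumps through empty vertices satisfies the same bound as a single one.

**Lemma IV.2 (Slide Lemma).** *Consider an induced path of $G^*$ from $a$ to $b$, whose only occupied vertex in $\mathcal A$ is $a$. Then $\delta(\mathcal A,\mathcal A[a,b])=O(n)$.*

*Proof.* For a single edge, this is Lemma IV.1. Otherwise, note that the edges of the path lie in distinct blocks, because blocks are cliques of $G^*$.

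For an edge in block $B$, let $B'$ be the block of an adjacent edge of the path. The digraph induced by $B\cup B'$ is strongly connected, and its underlying graph is not a cycle. It contains three vertices of the path, hence two holes. By Lemma IV.1, applied to this digraph, the jump costs $O(|B|+|B'|)$. Each block is counted at most three times, and the sizes of all blocks sum to at most $2n$. ∎

We call this operation a *slide*. From now on, we consider only the net effect of jumps, slides and fetches.

**Lemma IV.3 (Exchange Lemma).** *Suppose that a plan $f$ on $G$ starts from $\mathcal A$, ends with the same set of holes, and takes a pebble $p$ from $u$ to $v\neq u$. If $p$ moves $\ell$ times in $f$, then*

$$\delta(\mathcal A,\mathcal A[u,v])=O(n\ell).$$

*A plan attaining this bound can be computed in polynomial time without knowing $f$ or $\ell$.*

*Proof.* Let $q$ be the pebble on $v$ in $\mathcal A$. We gather holes on a path between $p$ and $q$, and then exchange consecutive pebbles along it.

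We maintain an induced path $R=(x_0,\dots,x_d)$ of $G^*$, with $p$ on $x_0$ and $q$ on $x_d$. Let $r$ be the number of its other pebbles, called *inner pebbles*, and let $\eta$ be the number of its holes. Thus $d=r+\eta+1$. Initially, $R$ is a shortest path from $u$ to $v$, so that $r\le\ell-1$. The value of $r$ will never increase.

Let $w\notin R$ have a neighbor on $R$ in $G^*$. Since $R$ is connected and avoids $w$, vertex $w$ cannot separate two vertices of $R$. Hence exactly one block containing $w$ meets $R$, and its branch at $w$ is disjoint from $R$. We call it the *branch of $w$*. These branches cover $V\setminus R$, as one sees by following a shortest path of $G^*$ from a vertex to $R$.

Since $R$ is induced, the neighbors of $w$ on $R$ are one vertex or two consecutive vertices. We call $w$ and its branch *left* if the only such neighbor is $x_0$, *right* if the only one is $x_d$, and *middle* otherwise.

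*Step 1: gathering holes.* Fix an integer $\lambda\ge2$. As long as one of the following rules applies, execute the first that does.

(a) *The branch of a middle vertex $w$ contains a hole.* Empty $w$ by a fetch inside its branch.

- If $r\ge1$, then $w$ is adjacent to an inner vertex $x$ of $R$. Slide the inner pebble nearest to $x$ onto $x$, and let it jump to $w$.
- If $r=0$, slide $p$ to a neighbor of $w$ on $R$ other than $x_d$, and let it jump to $w$. Slide $q$ to $x_0$. Let $p$ jump to a neighbor of $w$ on $R$ other than $x_0$, and slide it to $x_d$. Pebbles $p$ and $q$ have been exchanged, and we stop with success.

(b) *The branch of a left vertex $w$ contains a hole, and this rule has been used fewer than $\lambda$ times.* Empty $w$ by a fetch inside its branch, let $p$ jump to $w$, and prepend $w$ to $R$.

(c) The rule symmetric to (b), for a right vertex and $q$.

Path $R$ stays induced, and each execution that does not stop adds one hole to $R$. There are at most $\ell+2\lambda$ executions, each of distance $O(n)$.

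Suppose that Step 1 ends without success, after $\alpha$ uses of (b) and $\beta$ uses of (c). Then

$$u=x_\alpha,\qquad v=x_{d-\beta},\qquad \alpha,\beta\le\eta.$$

No middle branch contains a hole. If a left branch contains one, then $\alpha=\lambda$. If a right branch contains one, then $\beta=\lambda$. In particular, either all holes are on $R$ or $\eta\geq\lambda$, so $\eta\ge2$.

*Step 2: exchanging along $R$.* For $i=0,\dots,r$, define the *window*

$$W_i=(x_{i+1},\dots,x_{i+\eta}).$$

Let $\mathcal B_i$ be obtained by sliding the inner pebbles so that the holes of $R$ are exactly $W_i$. At most $r$ slides lead to $\mathcal B_0$, and one slide leads from each window to the next.

Call $W_i$ *narrow* if all its edges are bridges of $G$ and all its inner vertices have degree two in $G$. If some window is narrow, we stop with failure.

Suppose that $W_i$ is not narrow. Then some $w\notin R$ is adjacent in $G^*$ to vertices $x,x'\in W_i$, possibly equal, with $x\ne x_{i+\eta}$ and $x'\ne x_{i+1}$. Indeed, $w$ can be taken as a third vertex in the block of an edge of $W_i$ or, if all these edges are bridges, as a third neighbor of an inner vertex. Since $w$ is middle, it is occupied.

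When $W_i$ is empty, the contents of $x_i$ and $w$ can be exchanged as follows. The pebble of $w$ jumps to $x'$ and slides to $x_{i+\eta}$. The pebble of $x_i$ slides to $x$ and jumps to $w$. The first pebble then slides to $x_i$. Symmetrically, we can exchange the contents of $x_{i+\eta+1}$ and $w$. Three such operations exchange the pebbles on $x_i$ and $x_{i+\eta+1}$ and restore $w$.

If no window is narrow, we do this for $i=0,1,\dots,r,r-1,\dots,0$. The net effect on $\mathcal B_0$ is to exchange $p$ and $q$, and we stop with success.

By (2), a success in either step gives

$$\delta(\mathcal A,\mathcal A[u,v])=O(n(\ell+\lambda)).\tag{3}$$

*Step 3: there is no failure for $\lambda=2\ell$.* Suppose that $W=W_i$ is narrow. Then $V\setminus W$ splits into two sets with no edge between them. The set $V_L\ni x_0$ is attached to $W$ only at $x_{i+1}$, and the set $V_R\ni x_d$ only at $x_{i+\eta}$. All left branches lie in $V_L$, and all right branches lie in $V_R$. In $\mathcal B_i$, let $V_L$ hold $\theta$ pebbles, so that $V_R$ holds $k-\theta$.

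The *rank* of a pebble on $W$ is the number of pebbles before it, that is, in $V_L$ or on earlier vertices of $W$. The rank is determined by the position of the pebble and the set of holes. It does not change while the pebble stays on $W$. Call a pebble *low* if it is in $V_L$, or on $W$ with rank less than $\theta$. Call it *high* otherwise.

We claim that $p$ is low in $\mathcal A$. Since $\alpha\le\eta$, we have $u\notin V_R$, so we may assume $u\in W$. The pebbles before $p$ in $\mathcal A$ lie off the initial path. On the way to $\mathcal B_i$, a pebble off the path is moved only by fetches. These act inside connected sets that avoid the current path, and so avoid $u$. Such a pebble therefore stays on its side of $u$. It also stays off the path, because a vertex is emptied before it joins $R$.

Hence all the pebbles before $p$ in $\mathcal A$, and $p$ itself, are in $V_L$ in $\mathcal B_i$. The rank of $p$ in $\mathcal A$ is thus at most $\theta-1$, as claimed.

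Symmetrically, $v\notin V_L$, and if $v\in W$, then at most $k-\theta-1$ pebbles come after $q$ in $\mathcal A$. So $q$ is high in $\mathcal A$. At the end of $f$, pebble $p$ is on $v$ and the holes are those of $\mathcal A$, so $p$ is high.

Consequently, some move of $f$ turns $p$ from low to high. There are only two possibilities.

- *Pebble $p$ enters $W$ from $V_L$ with rank at least $\theta$.* Just before this move, $V_L$ holds more than $\theta$ pebbles. So $V_L$ contains a hole in $\mathcal B_i$. This hole is off $R$, and it must be in a left branch. Hence $u=x_\lambda$. To travel from $u$ to $V_L$, pebble $p$ made at least $\lambda-i\ge\lambda-r>\ell$ moves.
- *Pebble $p$ leaves $W$ for $V_R$ with rank less than $\theta$.* Just after this move, $V_R$ holds more than $k-\theta$ pebbles. So a right branch contains a hole in $\mathcal B_i$, and $v=x_{d-\lambda}$. To travel from $V_R$ to $v$, pebble $p$ needs at least $(i+\eta+1)-(d-\lambda)\ge\lambda-r>\ell$ moves.

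Both contradict the definition of $\ell$.

Finally, run Steps 1 and 2 for $\lambda=2,\dots,n$ and keep the first success. All values $\lambda\ge n$ give the same run, since $R$ cannot be extended $n$ times. Hence the first success has $\lambda\le2\ell$, and (3) proves the lemma. ∎

### A. The algorithm

If $\mathcal A^s=\mathcal A^t$, the algorithm returns the empty plan. If $G$ is a cycle, it applies the Rotation Lemma. Otherwise, it performs two phases.

1. Move the pebbles onto the set of target vertices, ignoring their labels.
2. Sort each cycle of the remaining permutation with the Exchange Lemma.

**Theorem IV.4.** *Consider a feasible instance on a strongly connected digraph with at least two holes. Let $L$ be the minimum length of a solution on $G$. The algorithm returns, in polynomial time, a solution on $D$ with $O(nL)$ rounds. In particular, it has ratio $O(nk)$ for both the length and the sum of costs.*

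*Proof.* Assume $L\ge1$. If $G$ is a cycle, then $D$ has a directed cycle through all vertices. Otherwise, one edge would be usable only clockwise and another only counterclockwise, and together they would form a cut that can be crossed in one direction only. Moves preserve the cyclic order, so Lemma III.3 solves the instance in $2n$ rounds.

*Phase 1.* Let $s_p$ and $t_p$ be the start and the target of pebble $p$, and let $S$ and $T$ be the sets of all starts and all targets. The ordered pairs $(s_p,t_p)$ form disjoint paths and cycles on $V$. The paths match each $a\in S\setminus T$ with some $b\in T\setminus S$. By the triangle inequality,

$$\sum_{(a,b)}\operatorname{dist}_G(a,b)\le\sum_p\operatorname{dist}_G(s_p,t_p)\le L.$$

For each matched pair, take a shortest path of $G$ from $a$ to $b$. Move its last pebble to $b$, the previous pebble to the former position of the last one, and so on. This takes $\operatorname{dist}_G(a,b)$ moves on $G$ and changes the occupancy only at $a$ and $b$.

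We reach a configuration $\mathcal A$ that occupies $T$ after at most $L$ moves on $G$. By Corollary III.4, these take at most $2nL$ rounds on $D$.

*Phase 2.* On $G$, undoing Phase 1 and then following an optimal plan leads from $\mathcal A$ to $\mathcal A^t$. This plan restores the set of holes. If pebble $p$ moves $\ell_p$ times in it, then $\sum_p\ell_p\le2L$.

For each misplaced pebble $p$, Lemma IV.3 gives a plan of $O(n\ell_p)$ rounds that exchanges the contents of $\mathcal A(p)$ and $t_p$. Viewed as a sequence of arcs, this plan exchanges the contents of these two vertices in every configuration that occupies $T$.

Let $(v_1,\dots,v_j)$ be a cycle of the permutation, where the pebble on $v_i$ must reach $v_{i+1}$ and the one on $v_j$ must reach $v_1$. The exchanges of $(v_{j-1},v_j),\dots,(v_1,v_2)$, in this order, sort it. Each exchange plan is used at most once, so Phase 2 takes $O(nL)$ rounds.

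The optimum of either objective on $D$ is at least $L$. The ratio now follows from (1). ∎

## V. LOWER BOUNDS

We use CNF formulas in which each clause has at most three literals, on distinct variables, and each variable occurs in at most three clauses. Their satisfiability is NP-complete, by a linear-size reduction from 3-SAT [15]. By the sparsification lemma [16], under ETH it cannot be decided in time $2^{o(m)}$, where $m$ is the number of clauses.

As in Nebel's reduction [7], variable pebbles will be forced to wait on literal vertices while clause pebbles pass. We replace his global queues by queues of constant length. This makes the number of vertices and the length of the solution linear in $m$.

**Lemma V.1 (Core Lemma).** *From such a formula, one can build in polynomial time a MAPF instance $I$ on an acyclic digraph with $s=O(m)$ vertices and maximum degree at most $10$. If the formula is satisfiable, $I$ has a solution with $O(1)$ rounds. Otherwise, $I$ is infeasible.*

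*Proof.* Color the clauses greedily with seven colors, so that clauses sharing a variable have different colors. A *queue* is a fully occupied directed path, and its *head* is its last vertex. All vertices outside the queues are initially empty.

For each variable $x$, we create the following.

- A queue that holds a pebble $a_x$ on its head, followed by a pebble $b_{x,c}$ for each clause $c$ in which $x$ occurs.
- For each $b_{x,c}$, a private sink with an arc from the head. This sink is the target of $b_{x,c}$.
- Two literal vertices $x$ and $\neg x$, each with an arc from the head.
- A directed path whose first vertex $z_x$ has arcs from both literal vertices. Vertex $z_x$ is the target of $a_x$. The path has one further vertex for each clause $c$ in which $x$ occurs. That vertex is the target of a pebble $e_{x,c}$, with smaller colors farther from $z_x$.

For each clause $c$, we create a sink $t_c$ and a queue with head $y_c$. Starting from the head, the queue holds the pebbles $g_{x,c}$, then a pebble $a_c$, and then the pebbles $e_{x,c}$, where $x$ ranges over the variables of $c$. The target of $a_c$ is $t_c$. The target of $g_{x,c}$ is the start vertex of $b_{x,c}$.

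For each variable $x$ of $c$, we add arcs from $y_c$ to the target of $g_{x,c}$, to $z_x$, and to the literal of $x$ that occurs in $c$. We also add an arc from that literal to $t_c$. The digraph is acyclic and satisfies the bounds on size and degree.

Suppose that the formula has a satisfying assignment. Move every $a_x$ to its false literal, and every $b_{x,c}$ to its sink. Then treat the colors in increasing order. All clauses of one color empty their queues in parallel, each pebble going straight to its target, with $a_c$ passing through a true literal. Finally, move every $a_x$ to $z_x$. This takes $O(1)$ rounds.

Conversely, consider a solution. Since the digraph is acyclic, a pebble that reaches its target stays there. Pebble $a_x$ moves to one literal vertex and waits there until it enters $z_x$. Declare this literal false. Pebble $a_x$ can enter $z_x$ only after all the $e_{x,c}$ have passed through it.

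Consider the moment at which $a_c$ leaves $y_c$, and let $x$ be a variable of $c$. Pebble $g_{x,c}$ has already left $y_c$. It went directly to its target, which it cannot reach in any other way. So $b_{x,c}$ has moved, and therefore so have all the pebbles ahead of it in its queue, including $a_x$. On the other hand, $e_{x,c}$ is still behind $a_c$. Hence $a_x$ is on its false literal.

Pebble $a_c$ cannot enter the target of any $g_{x,c}$, since it is occupied. It cannot enter any $z_x$, from which $t_c$ is unreachable. It therefore enters an empty literal vertex of $c$, and this literal is true. ∎

### A. The ratio O(nk) is nearly optimal

We make the core strongly connected by adding one long lane, on which most of the pebbles are parked.

**Theorem V.2.** *Fix $\alpha\in(0,1]$ and $\varepsilon>0$. Consider instances with $k=\lceil n^\alpha/2\rceil$ pebbles on strongly biconnected digraphs with maximum degree at most $12$ and no antiparallel arcs. For both the length and the sum of costs:*

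1. *no polynomial-time algorithm has ratio $kn^{1-\varepsilon}$, unless P = NP;*
2. *no polynomial-time algorithm has ratio $nk/(\log n)^{1+\varepsilon}$, unless ETH fails.*

*Proof.* Let $U=\{u_1,\dots,u_s\}$ be the vertex set of $I$, and call its pebbles *core pebbles*. Let $n$ be such that $n\ge8s$ and $k\ge2s$, and put $N=n-s$.

Add a directed path $w_1,\dots,w_N$. For $i=1,\dots,s$, add the arcs $(u_i,w_i)$ and $(w_{N-s+i},u_i)$. We call the $n-3s\ge k$ vertices $w_{s+1},\dots,w_{N-s}$ the *lane*. Add pebbles on the lane until there are $k$ pebbles in total. Each of these *parked pebbles* has its start vertex as its target.

The directed cycles $u_i,w_i,\dots,w_{N-s+i}$ cover all vertices and all contain the lane. So the digraph is strongly biconnected, and it satisfies the other restrictions of the statement. Its underlying graph is not a cycle. By the Jump Lemma, any pebble can be moved to any hole, so the instance is feasible.

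If the formula is satisfiable, we solve $I$ inside $U$. At most $s$ pebbles move, for $O(1)$ rounds. Both objectives are $O(m)$.

If it is unsatisfiable, then in every solution some core pebble leaves $U$. Otherwise, deleting the parked pebbles would give a solution of $I$. To return to $U$, this pebble traverses the whole lane. Hence each parked pebble must leave its vertex and come back to it. Every nontrivial closed walk through a vertex of the lane contains the whole lane. Both objectives are therefore at least

$$(k-s)(n-3s)\ge nk/4 .$$

It follows that an algorithm with ratio $o(nk/m)$ decides satisfiability for all large $m$.

For statement 1, take $n=m^a$, with a fixed integer $a>\max\{1/\alpha,1/\varepsilon\}$. The construction is polynomial, and $kn^{1-\varepsilon}=o(nk/m)$.

For statement 2, take $\log_2 n=\lceil m^{1/(1+\varepsilon/2)}\rceil$. Then $m=o((\log n)^{1+\varepsilon})$, and any time polynomial in $n$ is $2^{o(m)}$.

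In both cases, the conditions $n\ge8s$ and $k\ge2s$ hold for large $m$. ∎

### B. Exactly two holes

The core has many holes. To remove them, we represent them by expendable pebbles, which are supplied by the lane and collected in a pool.

**Theorem V.3.** *Fix $\varepsilon>0$, and consider instances with exactly two holes on strongly biconnected digraphs. For both the length and the sum of costs, no polynomial-time algorithm has ratio $n^{1-\varepsilon}$, unless P = NP.*

*Proof.* Let $I$ have $h$ holes, and let $v_1,\dots,v_h$ be the holes of its target configuration. Let $M=O(m)$ bound the length of the solution in Lemma V.1. Put $T=M+h$, and let $N\ge T$.

Add to $U$ a directed lane $w_1,\dots,w_N$ and a *pool*, which is a complete digraph on $T+2$ vertices. Add all arcs from the pool to $w_1$, from $w_N$ to $U$, and from $U\cup\{w_N\}$ to the pool. Every vertex lies on a directed cycle that contains the lane, so the digraph is strongly biconnected.

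Initially, the core pebbles are placed as in $I$, and $h$ *fillers* occupy the rest of $U$. Pebbles $o_1,\dots,o_N$ occupy $w_N,\dots,w_1$, and pebbles $o_{N+1},\dots,o_{N+T}$ are in the pool. Exactly two holes remain. The targets are as follows.

- The core pebbles have their targets in $I$.
- For $j=1,\dots,h$, pebble $o_{M+j}$ has target $v_j$.
- For $j=1,\dots,N$, the target of $o_{T+j}$ is the start vertex of $o_j$.
- The fillers and $o_1,\dots,o_M$ have distinct targets in the pool.

The instance is feasible by the Jump Lemma.

Let $\pi$ be a directed path in $U$, possibly empty. The *$j$-th circulation*, along $\pi$, acts on the fully occupied path $w_1,\dots,w_N,\pi$. Its last pebble moves to a hole of the pool, all its other pebbles advance by one position, and $o_{N+j}$ moves from the pool to $w_1$. This is a single round, after which both holes are again in the pool.

Suppose that the formula is satisfiable. For each move $u\to v$ of the solution of $I$, perform a circulation along $(u,v)$. It moves the core pebble from $u$ to $v$, and it moves no other core pebble. Add circulations along the empty path until $M$ have been performed. Then perform one along each single vertex $v_1,\dots,v_h$.

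At this point, $U$ and the lane are in their target state. The pool can be sorted with at most two moves per pebble. We have used at most $3T$ rounds, so both objectives are $O(mn)$ by (1).

Suppose that the formula is unsatisfiable. As before, some core pebble leaves $U$, and so it traverses the whole lane. When it is on $w_1$, at least $N-3$ pebbles are ahead of it on the lane, and all of them must leave through $w_N$. Since they stand on distinct vertices, they make at least $1+2+\dots+(N-3)$ moves.

Choose $N$ so that $n=m^a$, with a fixed integer $a>\max\{1,1/\varepsilon\}$. The optimum is $O(mn)$ in the first case and $\Omega(n^2)$ in the second. Since $n^{1-\varepsilon}=o(n/m)$, an algorithm with this ratio decides satisfiability. ∎

## VI. CONCLUSIONS AND FUTURE WORK

On strongly connected digraphs with at least two holes, the length and the sum of costs can be approximated within $O(nk)$ (Theorem IV.4). Unless P = NP, no polynomial-time method improves this guarantee by a factor $n^\varepsilon$ (Theorem V.2). This includes any polynomial-time post-processing of the plans of diSC. In terms of $n$ alone, the best exponent of the ratio is therefore $2$, and under ETH the remaining gap is at most $(\log n)^{1+\varepsilon}$.

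Two questions remain open. With exactly two holes, our bounds $n^{1-\varepsilon}$ (Theorem V.3) and $O(n^2)$ do not meet. Also, our reductions do not guarantee planarity, so better ratios may be possible on planar or grid layouts.
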